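\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\gft}{\mathrm{g}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Optimal Regret Rates for Online Brokerage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A broker repeatedly quotes a price to two traders whose valuations are independent draws from an unknown distribution. Boli\'c, Cesari, and Colomboni proved that, for densities bounded by $M$, the optimal regret after $T$ rounds has order
\begin{itemize}
    \item $M\log T$ when the broker sees past valuations;
    \item $\sqrt{MT}$ when the broker sees only on which side of the price they fell.
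\end{itemize}
For arbitrary distributions, the two rates become $\sqrt T$ and $T$.

We give a short, self-contained proof of this theorem. The lower bounds $M\log T$, $\sqrt{MT}$, and $\sqrt T$, which previously needed three different arguments, each follow in a few lines from one inequality. That inequality is proved by one integration by parts and one application of Cauchy--Schwarz.
\end{abstract}

\section{Introduction}

In an over-the-counter market, the same participant may buy an asset at a low quote and sell it at a high one. A broker who wants such participants to trade has to learn a good quote from experience. Boli\'c, Cesari, and Colomboni \cite{BCC} modeled this task as regret minimization and found its optimal rates, in both the time horizon and the bound on the density of the valuations.

Their algorithms are simple. The work lies in computing the expected reward and, above all, in proving that no algorithm does better. This paper shortens both steps.

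\subsection{Setting}

Let $V_1,V_2,\dots$ be i.i.d.\ with an unknown law $\nu$ on $[0,1]$. Round $t$ proceeds as follows.
\begin{enumerate}
    \item The broker chooses a price $P_t\in[0,1]$ for two traders with hidden valuations $V_{2t-1}$ and $V_{2t}$.
    \item The reward is the \emph{gain from trade} $\gft(P_t,V_{2t-1},V_{2t})$, where
    \[
        \gft(p,v,w)\coloneqq |v-w|\,\I\{v\wedge w\le p\le v\vee w\}\;.
    \]
    \item The broker observes $V_{2t-1}$ and $V_{2t}$ (\emph{full feedback}), or only $\I\{P_t\le V_{2t-1}\}$ and $\I\{P_t\le V_{2t}\}$ (\emph{two-bit feedback}).
\end{enumerate}
An algorithm specifies $P_t$ as a measurable function of the earlier feedback and of an independent random seed. Write $G(p)\coloneqq\E[\gft(p,V_1,V_2)]$, and call $\Delta(p)\coloneqq\sup G-G(p)$ the \emph{loss} of the price $p$. Since $P_t$ is independent of $(V_{2t-1},V_{2t})$, the \emph{regret} is
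\[
    R_T^\nu\coloneqq T\sup G-\sum_{t=1}^T\E\bigl[\gft(P_t,V_{2t-1},V_{2t})\bigr]=\sum_{t=1}^T\E\bigl[\Delta(P_t)\bigr]\;.
\]
If $F$ is the distribution function of $\nu$, then $0\le\Delta\le\E|V_1-V_2|=\int_0^1 2F(1-F)\le\frac12$. We write $\cD_M$ for the laws on $[0,1]$ that have a density bounded by $M$.

\subsection{Overview of Our Contributions}

The main theorem of \cite{BCC} consists of the following statements. We prove all of them, with the constants shown.
\begin{itemize}
    \item \emph{Full feedback on $\cD_M$.} Regret $\frac12+\frac M8\bigl(1+\ln(T-1)\bigr)$ is achievable for $T\ge2$ (Theorem~\ref{t:full-up}). If $M\ge2$ and $T\ge M^3$, every algorithm has worst-case regret at least $2^{-20}M\ln T$ (Theorem~\ref{t:full-low}).
    \item \emph{Two-bit feedback on $\cD_M$.} Regret $\frac32+\frac58\sqrt{MT}$ is achievable (Theorem~\ref{t:two-up}). If $M\ge2$ and $T\ge M^3$, every algorithm has worst-case regret at least $2^{-21}\sqrt{MT}$ (Theorem~\ref{t:two-low}).
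    \item \emph{Arbitrary laws.} The optimal regret has order $\sqrt T$ with full feedback (Theorem~\ref{t:gen-full}) and is at least $T/9$ with two-bit feedback (Theorem~\ref{t:gen-two}).
\end{itemize}
The upper bounds have smaller constants than those of \cite{BCC}. The first two lower bounds are stated there with unspecified constants, for $T\ge cM^4$ and $T\ge cM^3$ respectively. Some condition of this kind is needed, because $R_T^\nu\le T/2$ for every $M$. We do not revisit the additional result \cite[Theorem~7]{BCC}, which combines the two full feedback algorithms into one.

\subsection{Techniques and Challenges}

Both feedback models start from a formula for the loss. In \cite{BCC} it comes from two lemmas, one of which needs an appendix of computations. We read it off a pointwise identity for $\gft$ (Lemma~\ref{l:loss}).

\paragraph{Full Feedback.}
To force regret proportional to $M$, one must hide the mean of $\nu$ in an interval of length about $1/M$. The proof in \cite{BCC} uses a uniform prior, reduces to Bernoulli observations by a coupling, and analyzes the posterior mean. The posterior is a truncated Beta law, and controlling the truncation takes a second appendix of binomial tail estimates.

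We use a prior that vanishes at its endpoints, and we never compute a posterior. Integration by parts shows that the error of any price has a fixed inner product with a sum of orthogonal terms, one for the prior and one for each trader seen. By Cauchy--Schwarz, the expected loss in round $t$ is then at least of order $M/(M^2+t)$. Summing over $t$ gives $M\log T$, and taking $M=2\sqrt T$ gives $\sqrt T$. The second bound therefore needs no separate family of instances.

\paragraph{Two-Bit Feedback.}
Here \cite{BCC} sketches a different argument, based on distinguishing two instances. We keep the computation above and observe that the terms of uninformative rounds drop out. This replaces $t$ by the expected number of informative rounds, which is at most a constant times the regret $R$. Thus $R\gtrsim MT/(M^2+R)$, and $\sqrt{MT}$ follows. The computation uses only the product law of the valuations, so the law of the adaptively generated feedback is never needed.

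\subsection{Related Work}

Bilateral trade goes back to Myerson and Satterthwaite \cite{MS}. Its regret analysis, with fixed buyer and seller roles, is due to Cesa-Bianchi, Cesari, Colomboni, Fusco, and Leonardi \cite{CCCFL}. We use their Follow-the-Best-Price algorithm for arbitrary laws. Its $O(\sqrt T)$ regret is their result, which we reprove by standard symmetrization.

The closest work is \cite{BCC}. Besides the model and the rates, we take from it the two algorithms for bounded densities and the linear lower bound. We also take the design of the hard instances: a tall spike around the mean, and a perturbation that only costly prices can detect.

Bachoc, Cesari, and Colomboni \cite{BaCC1,BaCC2} extend the theory to contextual brokerage. The lower bounds for bounded densities in \cite{BaCC1} apply a non-contextual construction on blocks of rounds. Zhao \cite{Zhao} treats unbounded valuations, obtains a more general form of Lemma~\ref{l:loss} by differentiation, and proves polynomial lower bounds by Assouad's method. Cesari and Colomboni \cite{CC} prove a logarithmic lower bound for trading volume, again with a uniform prior. We know of no earlier short proof of the lower bounds of \cite{BCC}.

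The statistical ideas we use are classical. Integration by parts followed by Cauchy--Schwarz is the proof of the van Trees inequality \cite{vT,GL}, and the squared cosine is its usual prior. That inequality has given regret lower bounds in online regression \cite{GGHS} and in dynamic pricing. In the latter setting, Keskin and Zeevi \cite{KZ} derive both logarithmic and square-root bounds from it, and the idea of bounding information by regret appears in their work. Discarding the coordinates that an adaptive procedure does not read is the argument of O'Donnell and Servedio for decision trees \cite{OS}; see also Wolfowitz \cite{Wol}. Our contribution is to combine these ideas into a single lemma for brokerage, which we prove from scratch.

\section{Structural results}

The first lemma expresses the loss as one integral.

\begin{lemma}[Loss]
\label{l:loss}
If $\nu$ has density $f$ and mean $m$, then, for every $p\in[0,1]$,
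\[
    \Delta(p)=2\int_{m\wedge p}^{m\vee p}|x-m|\,f(x)\dif x\;.
\]
In particular, if $a\le f\le b$ between $m$ and $p$, then $a(p-m)^2\le\Delta(p)\le b(p-m)^2$.
\end{lemma}

\begin{proof}
For $v,w\ne p$,
\[
    \gft(p,v,w)=(w-v)\,\I\{v<p\}+(v-w)\,\I\{w<p\}\;,
\]
since both sides equal $|v-w|$ if $p$ separates $v$ from $w$, and $0$ otherwise. Taking expectations gives $G(p)=2\int_0^p(m-x)f(x)\dif x$. This is largest at $p=m$, and $G(m)-G(p)$ is the stated integral.
\end{proof}

We next define the hard instances. Fix $M\ge2$. For $|\theta|\le\frac1{2M}$, let
\[
    f_\theta\coloneqq\frac12+\frac M2\,\I_J+\theta s\quad\text{on }[0,1]\;,
    \qquad
    J\coloneqq\Bigl[\frac12-\frac1{2M},\,\frac12+\frac1{2M}\Bigr]\;,
    \qquad
    s\coloneqq\I_{[1/8,1/4)}-\I_{[0,1/8)}\;.
\]
We have $\int s=0$ and $\int xs(x)\dif x=\frac1{64}$. So $f_\theta$ is a probability density with $\frac14\le f_\theta\le M$, and its mean $m_\theta=\frac12+\frac\theta{64}$ lies in $J$.

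Let $\Delta_\theta$ be the loss under $f_\theta$, and let $\bar p$ be the point of $J$ nearest to $p$. By Lemma~\ref{l:loss},
\begin{align}
    \Delta_\theta(p)&\ge\Delta_\theta(\bar p)\ge\frac M2(\bar p-m_\theta)^2&&\text{for all }p\in[0,1]\;,\label{e:spike}\\
    \Delta_\theta(p)&\ge\frac14(p-m_\theta)^2\ge\frac1{100}&&\text{for all }p<\tfrac14\;.\label{e:cost}
\end{align}
The last step uses $m_\theta\ge\frac12-\frac1{256}$.

Now draw a parameter $\Theta$, independently of the seed, from the density
\[
    \lambda(\theta)\coloneqq2M\cos^2(\pi M\theta)\;,\qquad|\theta|<\frac1{2M}\;,
\]
and, given $\Theta$, draw the valuations i.i.d.\ from $f_\Theta$. The average regret of an algorithm is at most its worst-case regret:
\[
    R\coloneqq\sum_{t=1}^T\E\bigl[\Delta_\Theta(P_t)\bigr]\le\sup_{\nu\in\cD_M}R_T^\nu\;.
\]
Under full feedback, call every round \emph{informative}. Under two-bit feedback, call a round informative if its price is below $\frac14$. The following lemma is the core of the paper.

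\begin{lemma}[Information]
\label{l:info}
For any algorithm, in either feedback model, let $N_t$ be the expected number of informative rounds before round $t$. Then
\[
    \E\bigl[\Delta_\Theta(P_t)\bigr]\ge\frac{2^{-14}M}{20M^2+N_t}\;.
\]
\end{lemma}

\begin{proof}
Let $n\coloneqq2(t-1)$ and $D\coloneqq\bar P_t-m_\Theta$. Define
\[
    X_0\coloneqq\frac{\lambda'(\Theta)}{\lambda(\Theta)}\;,\qquad X_i\coloneqq\frac{s(V_i)}{f_\Theta(V_i)}\quad(1\le i\le n)\;.
\]
The variables $D,X_1,\dots,X_n$ are bounded, and $\E[X_0^2]=\int_{-1/(2M)}^{1/(2M)}8\pi^2M^3\sin^2(\pi M\theta)\dif\theta=4\pi^2M^2\le40M^2$.

\emph{Integration by parts.} The joint density of $(\Theta,V_1,\dots,V_n)$ is $q=\lambda(\theta)\prod_{i}f_\theta(v_i)$, and the product rule gives $\partial_\theta q=(X_0+\dots+X_n)\,q$. Fixing the seed and the valuations fixes the price, so $\partial_\theta D=-\frac1{64}$. As $q$ vanishes at $\theta=\pm\frac1{2M}$, we get $\int D\,\partial_\theta q\dif\theta=\frac1{64}\int q\dif\theta$. Integrating over the valuations and the seed yields
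\begin{equation}
\label{e:parts}
    \E\bigl[D\,(X_0+X_1+\dots+X_n)\bigr]=\frac1{64}\;.
\end{equation}

\emph{Uninformative rounds drop out.} Let $A_i$ be the indicator that the round of trader $i$ is informative. It is determined by the seed and $V_1,\dots,V_{i-1}$. Let $\E_i$ denote expectation over $V_i$ alone, with $\Theta$, the seed, and the other valuations held fixed. Then
\[
    \E_i[X_i]=\int_0^{1/4}s=0\;,\qquad
    \E_i[X_i^2]=\int_0^{1/4}\frac1{f_\Theta}\le1\;,\qquad
    \E_i[DX_i]=\int_0^{1/4}D\,s(v_i)\dif v_i\;.
\]
If $A_i=0$, trader $i$ faces a price of at least $\frac14$, so every $v_i\in[0,\frac14)$ produces the same bit, hence the same later prices and the same $D$. The last integral then vanishes. Thus $\E[D(1-A_i)X_i]=0$, and \eqref{e:parts} becomes
\[
    \E[DS]=\frac1{64}\;,\qquad\text{where }S\coloneqq X_0+A_1X_1+\dots+A_nX_n\;.
\]

\emph{Cauchy--Schwarz.} The summands of $S$ are orthogonal, because $\E_i[X_i]=0$ and neither $A_i$ nor any earlier summand depends on $V_i$. Hence $\E[S^2]\le40M^2+\sum_i\E[A_i]=40M^2+2N_t$. By \eqref{e:spike},
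\[
    \E\bigl[\Delta_\Theta(P_t)\bigr]\ge\frac M2\,\E[D^2]\ge\frac M2\cdot\frac{\E[DS]^2}{\E[S^2]}\ge\frac{2^{-14}M}{20M^2+N_t}\;.\qedhere
\]
\end{proof}

\section{Full Feedback}

\subsection{Upper Bound}

Follow-the-Mean \cite{BCC} posts $P_1=\frac12$, and afterwards the average of all valuations seen so far.

\begin{theorem}
\label{t:full-up}
For $\nu\in\cD_M$ and $T\ge2$, Follow-the-Mean satisfies
\[
    R_T^\nu\le\frac12+\frac M8\bigl(1+\ln(T-1)\bigr)\;.
\]
\end{theorem}

\begin{proof}
The first round costs at most $\frac12$. For $t\ge2$, the price $P_t$ averages $2(t-1)$ independent variables with common mean $m$ and variance at most $\frac14$. By Lemma~\ref{l:loss}, $\E[\Delta(P_t)]\le M\,\E[(P_t-m)^2]\le\frac{M}{8(t-1)}$. Sum over $t$.
\end{proof}

\subsection{Lower Bound}

The matching bound comes from summing Lemma~\ref{l:info}.

\begin{theorem}
\label{t:full-low}
For $M\ge2$ and $T\ge M^3$, every full feedback algorithm satisfies
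\[
    \sup_{\nu\in\cD_M}R_T^\nu\ge2^{-20}M\ln T\;.
\]
\end{theorem}

\begin{proof}
Here $N_t=t-1$, so
\[
    R\ge\sum_{t=1}^T\frac{2^{-14}M}{20M^2+t-1}\ge2^{-14}M\ln\Bigl(1+\frac{T}{20M^2}\Bigr)\;.
\]
By concavity, the logarithm is at least $\frac1{20}\ln(1+T/M^2)$. This is at least $\frac1{60}\ln T$, since $T/M^2\ge T^{1/3}$.
\end{proof}

\section{Two-Bit Feedback}

\subsection{Upper Bound}

Explore-then-Commit \cite{BCC} with parameter $n$ posts $\frac1n,\frac2n,\dots,\frac nn$ in the first $n$ rounds. From then on it posts the average $\hat m$ of the $2n$ bits received in those rounds.

\begin{theorem}
\label{t:two-up}
For $\nu\in\cD_M$ and $T\ge1$, Explore-then-Commit with $n=\lceil\sqrt{MT}\rceil$ satisfies
\[
    R_T^\nu\le\frac32+\frac58\sqrt{MT}\;.
\]
\end{theorem}

\begin{proof}
The $2n$ bits are independent, so $\hat m$ has variance at most $\frac1{8n}$. Its expectation is $\frac1n\sum_{k=1}^n\Pb[k\le nV_1]=\frac1n\E\lfloor nV_1\rfloor$, which is within $\frac1n$ of the mean of $\nu$. By Lemma~\ref{l:loss},
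\[
    R_T^\nu\le\frac n2+MT\Bigl(\frac1{n^2}+\frac1{8n}\Bigr)\le\frac32+\frac58\sqrt{MT}\;.\qedhere
\]
\end{proof}

\subsection{Lower Bound}

With two bits, each informative round has a constant cost, so the regret itself bounds $N_t$.

\begin{theorem}
\label{t:two-low}
For $M\ge2$ and $T\ge M^3$, every two-bit feedback algorithm satisfies
\[
    \sup_{\nu\in\cD_M}R_T^\nu\ge2^{-21}\sqrt{MT}\;.
\]
\end{theorem}

\begin{proof}
We may assume $R\le\sqrt{MT}$. By \eqref{e:cost}, $N_t\le100R\le100\sqrt{MT}$ for all $t\le T$. Also $M^2\le\sqrt{MT}$, since $T\ge M^3$. Summing Lemma~\ref{l:info} gives
\[
    R\ge\frac{2^{-14}MT}{120\sqrt{MT}}\ge2^{-21}\sqrt{MT}\;.\qedhere
\]
\end{proof}

\section{Beyond bounded densities}

In this section, $\nu$ ranges over all laws on $[0,1]$.

\subsection{The full feedback case}

Let $g_k(p)\coloneqq\gft(p,V_{2k-1},V_{2k})$. Follow-the-Best-Price \cite{CCCFL} posts $P_1=\frac12$, and afterwards a maximizer $P_t$ of $g_1+\dots+g_{t-1}$. This sum is a nonnegative combination of indicators of closed intervals, so some observed valuation maximizes it. We take the smallest such valuation.

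We use Doob's $L^2$ inequality \cite[Chapter~14]{Wil} in the following form: if $Y_1,\dots,Y_n$ are independent and centered, with $|Y_k|\le1$, then $\E\max_{j\le n}|Y_1+\dots+Y_j|\le2\sqrt n$.

\begin{theorem}
\label{t:gen-full}
For $T\ge1$, Follow-the-Best-Price satisfies $R_T^\nu\le\frac12+16\sqrt{T-1}$ for all $\nu$. Every full feedback algorithm satisfies $\sup_\nu R_T^\nu\ge2^{-20}\sqrt T$.
\end{theorem}

\begin{proof}
Fix $n=t-1\ge1$. Let $(g_k')$ be an independent copy of $(g_k)$, and let $(\sigma_k)$ be independent uniform signs. All sums below run over $k\le n$. For every $p$ we have $nG(p)\le\E\sum_kg_k(P_t)$, while $n\,\E[G(P_t)]=\E\sum_kg_k'(P_t)$. Exchanging $g_k$ with $g_k'$ preserves the joint law, so
\[
    n\,\E\bigl[\Delta(P_t)\bigr]\le\E\max_p\sum_k(g_k-g_k')(p)=\E\max_p\sum_k\sigma_k(g_k-g_k')(p)\le2\,\E\max_p\sum_k\sigma_kg_k(p)\;.
\]
Condition on the valuations, and let $a_k\le b_k$ be those of round $k$. Then
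\[
    \sum_k\sigma_kg_k(p)=\sum_{k:\,a_k\le p}\sigma_k(b_k-a_k)-\sum_{k:\,b_k<p}\sigma_k(b_k-a_k)\;.
\]
The two terms are partial sums of the variables $\sigma_k(b_k-a_k)$, sorted by $a_k$ and by $b_k$ respectively. Applying Doob's inequality to each gives $\E[\Delta(P_t)]\le8/\sqrt n$. Summing over $t$ proves the upper bound.

For the lower bound, apply Lemma~\ref{l:info} with $M=2\sqrt T$. Then $20M^2+N_t\le81T$ for $t\le T$, so $R\ge2^{-14}\cdot\frac2{81}\sqrt T\ge2^{-20}\sqrt T$.
\end{proof}

\subsection{The two-bit feedback case}

The argument of \cite{BCC} for the last statement is already short. We include it, averaging over the instance to cover randomized algorithms.

\begin{theorem}
\label{t:gen-two}
For $T\ge1$, every two-bit feedback algorithm satisfies $\sup_\nu R_T^\nu\ge T/9$.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,\frac12)$. Draw $x$ uniformly from $(\frac12-\eta,\frac12)$, independently of the seed, and let $\nu$ be uniform on $\{0,x,1\}$. The price $x$ realizes every trade of positive value. Any other price misses the pair $\{0,x\}$ or the pair $\{x,1\}$. Each of these has probability $\frac29$ and value at least $x$, so $\Delta(p)\ge(1-2\eta)/9$ for $p\ne x$.

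There are finitely many feedback sequences of length at most $T$. Given the seed, the algorithm can therefore post only finitely many prices in $T$ rounds, and almost surely $x$ is not among them. The average regret is thus at least $(1-2\eta)T/9$. Let $\eta\to0$.
\end{proof}

\section{Conclusions and Open Problems}

The three sublinear lower bounds for brokerage have a common source: on one family of densities, a broker who has had $N$ informative rounds on average still loses at least order $M/(M^2+N)$ per round. Their proofs differ only in how $N$ is bounded and how $M$ is chosen.

We have not optimized the constants in the lower bounds, and our proof does not identify the sharp leading constants. Like that of \cite{BCC}, it also assumes $M\ge2$. Since $\cD_1$ contains only the uniform law, it is natural to ask how the optimal regret vanishes as $M$ decreases to $1$.

\begin{thebibliography}{99}

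\bibitem{BaCC1}
F.~Bachoc, T.~Cesari, and R.~Colomboni.
A parametric contextual online learning theory of brokerage.
In \emph{ICML}, 2025. arXiv:2407.01566.

\bibitem{BaCC2}
F.~Bachoc, T.~Cesari, and R.~Colomboni.
A tight regret analysis of non-parametric repeated contextual brokerage.
arXiv:2503.02646, 2025.

\bibitem{BCC}
N.~Boli\'c, T.~Cesari, and R.~Colomboni.
An online learning theory of brokerage.
In \emph{AAMAS}, pages 216--224, 2024. arXiv:2310.12107.

\bibitem{CCCFL}
N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, F.~Fusco, and S.~Leonardi.
Bilateral trade: A regret minimization perspective.
\emph{Mathematics of Operations Research}, 2024. arXiv:2109.12974.

\bibitem{CC}
T.~Cesari and R.~Colomboni.
Trading volume maximization with online learning.
arXiv:2405.13102, 2024.

\bibitem{GGHS}
P.~Gaillard, S.~Gerchinovitz, M.~Huard, and G.~Stoltz.
Uniform regret bounds over $\mathbb{R}^d$ for the sequential linear regression problem with the square loss.
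In \emph{ALT}, 2019. arXiv:1805.11386.

\bibitem{GL}
R.~D. Gill and B.~Y. Levit.
Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound.
\emph{Bernoulli}, 1:59--79, 1995.

\bibitem{KZ}
N.~B. Keskin and A.~Zeevi.
Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies.
\emph{Operations Research}, 62(5):1142--1167, 2014.

\bibitem{MS}
R.~B. Myerson and M.~A. Satterthwaite.
Efficient mechanisms for bilateral trading.
\emph{Journal of Economic Theory}, 29(2):265--281, 1983.

\bibitem{OS}
R.~O'Donnell and R.~A. Servedio.
Learning monotone decision trees in polynomial time.
\emph{SIAM Journal on Computing}, 37(3):827--844, 2007.

\bibitem{vT}
H.~L. Van Trees.
\emph{Detection, Estimation, and Modulation Theory, Part I}.
Wiley, 1968.

\bibitem{Wil}
D.~Williams.
\emph{Probability with Martingales}.
Cambridge University Press, 1991.

\bibitem{Wol}
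J.~Wolfowitz.
The efficiency of sequential estimates and Wald's equation for sequential processes.
\emph{Annals of Mathematical Statistics}, 18(2):215--230, 1947.

\bibitem{Zhao}
H.~Zhao.
Bilateral trade under heavy-tailed valuations: Minimax regret without a variance bound.
arXiv:2603.06851, 2026.

\end{thebibliography}

\end{document}
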